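# Capacity Analysis for Continuous Alphabet Channels with Side Information: Kuhn–Tucker Conditions without Continuity or Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn–Tucker conditions for channel capacity are usually derived from the weak\* continuity of the mutual information and then exploited through analyticity. We study channels with receiver side information for which these properties fail.

For costs with compact sublevel sets and a strictly feasible budget, we prove that the mutual information is finite and weak\* continuous if and only if two conditions hold: shrinking input neighborhoods of bounded cost have vanishing capacity, and the capacity is sublinear in the budget. Assuming only the first condition and finite capacity, we compute the discontinuity exactly and extend the Kuhn–Tucker theorem.

We then analyze these conditions for the real peak-limited channel $Y=HX+Z$ with Gaussian noise and $H$ known at the receiver. The optimal input has finite support under a Carleman condition on the moments of $H$. Suppose instead that $\mathbb EH^2<\infty$, $\mathbb E\log|H|>-\infty$, and $\Pr(|H|\ge z)\ge e^{-z^\beta}$ for some $\beta<2/3$ and all large $z$. Then the optimal input has a smooth positive density outside two boundary layers whose width does not depend on the peak amplitude. In particular, at large amplitudes it is not discrete for lognormal or Gamma–Gamma fading.

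# 1 Introduction

We study the optimal input measures of memoryless channels whose receiver has side information about the channel state. Fozunbal, McLaughlin, and Schafer [1] treated such channels in three steps. They gave a sufficient condition for weak\* continuity of the mutual information [1, Thm. 3.3]. Assuming continuity, they characterized the optimal input by Kuhn–Tucker conditions [1, Thm. 4.3]. Assuming also that the Kuhn–Tucker function is analytic, they showed that the support either has empty interior or is the whole alphabet [1, Prop. 4.3].

The continuity step has since been refined. Fahs and Abou-Faycal [2] proved continuity and existence of an optimal input for a wide class of additive noise channels with super-logarithmic costs. For arbitrary channels of finite capacity an optimal *output* measure is known to exist [3], [4], but this does not decide whether an input attains capacity. For the entropy function, the discontinuities caused by cost escaping to infinity are understood [5], [6], and that theory is the model for our first results.

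The analyticity step goes back to Smith [7], who proved that the peak-limited Gaussian channel has a finitely supported optimal input. Discreteness has been extended to many other channels [8], [9], [10]. With receiver side information, ElMoslimany and Duman [11] proved it for bounded fading gains. Recently Firdaus, Barletta, and Dytso [12] showed that, without fading, the optimal output density is exponentially flat away from the endpoints. They deduced that the number of atoms is at least of order $A^{4/3}$, where $A$ is the peak amplitude.

This paper goes beyond both hypotheses. For the constraint sets of Section 2, we give a necessary and sufficient condition for continuity. Under its local half and finite capacity, we find the exact size of the jumps, an existence criterion for one cost, and a Kuhn–Tucker theorem that allows discontinuity.

Our main structural result, Theorem 4.4, concerns the real peak-limited fading channel. For finite-power fading with a finite logarithmic moment and a sufficiently heavy tail, the optimal input at large amplitude has isolated atoms at the endpoints and a smooth density in the middle. Thus both Smith's conclusion and the dichotomy of [1] fail, even when the Kuhn–Tucker function is infinitely differentiable. We know of no earlier proof of an absolutely continuous component for a scalar peak-limited channel with Gaussian noise.

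The proof tests the Kuhn–Tucker conditions against an exponential weight and controls a Gaussian commutator, as in [12, Lemmas 5 and 7]. It also draws on energy methods for free boundaries [13] and on iteration over shrinking complex strips [14]. The new ingredient is an iteration that uses ever larger fading gains to pass from flatness of the output to regularity of the input.

Section 2 fixes the model. Section 3 treats continuity. Section 4 treats existence, characterization, and the support. Section 5 lists open questions, and Appendix A contains the estimates behind Theorem 4.4.

# 2 Setup

The input alphabet $X$ is a separable metric space. The output and side information alphabets $Y$ and $V$ are standard Borel. The side information has law $R$, independent of the input, and given $v$ the channel is $W_{Q_v}(\cdot|x)$, as in [1]. Put $W_x(dy,dv)=W_{Q_v}(dy|x)R(dv)$ and $PW=\int W_x\,dP$. With natural logarithms, the mutual information is

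$$I(P)=\int D(W_x\|PW)\,dP(x).$$

The cost $g:X\to[0,\infty)^k$ has lower semicontinuous components, and each set $X_L=\{\sum_i g_i\le L\}$ is compact. Peak constraints are imposed by restricting $X$. Write $g(P)=\int g\,dP$, $|\Gamma|=\sum_i\Gamma_i$, and

$$\mathscr P_{g,\Gamma}=\{P:g(P)\le\Gamma\},\qquad C(\Gamma)=\sup_{P\in\mathscr P_{g,\Gamma}}I(P).$$

Throughout, $\Gamma$ is *strictly feasible*: some $P_0$ has $g(P_0)<\Gamma$ in every coordinate. Weak\* convergence is convergence against bounded continuous functions. Since $P(X_L^c)\le|\Gamma|/L$ on $\mathscr P_{g,\Gamma}$, this set is compact by Prokhorov's theorem.

For a mixture $P=\sum_{j=1}^m a_jP_j$, the chain rule gives

$$I(P)=\sum_ja_jI(P_j)+\Delta,\qquad \Delta=\sum_ja_jD(P_jW\|PW). \tag{1}$$

The term $\Delta$ lies between $0$ and the entropy of $(a_j)$. It is a continuous function of the measures $a_jP_jW$ in the total variation norm $\|\cdot\|$. Indeed, if $f_j$ are their densities, $\Delta$ is the entropy of $(a_j)$ minus the integral of $\sum_jf_j\log(\sum_lf_l/f_j)$, and this integrand lies between $0$ and $(\log m)\sum_jf_j$. For two equal weights, Pinsker's inequality gives

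$$\Delta\ge\tfrac18\|P_1W-P_2W\|^2. \tag{2}$$

The function $C(\cdot)$ is concave and nondecreasing. If $C(\Gamma)<\infty$, mixing with $P_0$ shows that it is finite at every feasible budget. In that case, for $u\ge0$, define

$$C_t(u)=\frac{C(\Gamma+tu)-C(\Gamma)}t,\qquad C_\infty(u)=\lim_{t\to\infty}C_t(u).$$

The quantity $C_t(u)$ is nonincreasing in $t$, and continuous and nondecreasing in $u$.

# 3 Analytical properties of the mutual information

In this section we separate two sources of discontinuity: information carried by small changes of the input, and information carried by rare, expensive inputs.

## 3.1 A local condition

We use the following condition.

**(L)** For every $L$ and $x\in X_L$, the supremum of $I$ over measures on $X_L\cap B(x,r)$ tends to zero as $r\to0$.

Here $B(x,r)$ is the open ball. The condition involves no densities and no reference measure.

**Lemma 3.1.** *Under* (L), *$I$ is finite and continuous on each $\mathscr P(X_L)$, and lower semicontinuous on $\mathscr P_{g,\Gamma}$.*

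*Proof.* By (L) and (2) for two-point inputs, $x\mapsto W_x$ is continuous in total variation on $X_L$. Cover $X_L$ by finitely many relatively open sets of capacity at most $\epsilon$, and take a subordinate continuous partition of unity $(\alpha_j)$. Apply (1) to $P=\sum_j\alpha_jP$.

On $X_L$, the map $W_x$ is uniformly approximated by finite combinations of fixed measures with continuous coefficients. Hence $\int\alpha_jW_x\,dP$ is continuous in $P$ in total variation, and $\Delta$ is a bounded continuous function of $P$. Since $0\le I-\Delta\le\epsilon$, the first assertion follows.

Next, $I$ is the supremum of the mutual informations obtained from finite partitions of the output [15]. Each of these is a continuous function of finitely many integrals $\int F\,dP$, with $F$ bounded and continuous on every $X_L$. Such integrals are continuous on $\mathscr P_{g,\Gamma}$, by Tietze's extension theorem and $P(X_L^c)\le|\Gamma|/L$. □

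## 3.2 Continuity

Under (L), the only remaining discontinuity comes from unused budget.

**Theorem 3.1 (Size of the jump).** *Assume* (L) *and $C(\Gamma)<\infty$, and let $P\in\mathscr P_{g,\Gamma}$. The largest value of $\limsup_nI(P_n)$ over sequences $P_n\to P$ in $\mathscr P_{g,\Gamma}$ is*

$$I(P)+C_\infty(\Gamma-g(P)). \tag{3}$$

*Proof.* Put $u=\Gamma-g(P)$. Choose $Q_\epsilon$ within one nat of capacity at the budget $\Gamma+(1-\epsilon)u/\epsilon$. The measures $(1-\epsilon)P+\epsilon Q_\epsilon$ are feasible and tend to $P$ as $\epsilon\to0$. By concavity, the lower limit of their mutual informations is at least (3).

Conversely, let $P_n\to P$ with $I(P_n)$ convergent. Fix $t>1$ and $L>t|\Gamma|$. Let $\alpha_n$ be the restriction of $P_n$ to $X_L$, and let $1-\epsilon_n$ be its mass. Along a subsequence, $\alpha_n\to\alpha\le P$ and $\epsilon_n\to\epsilon\le|\Gamma|/L$. With $u_n=\Gamma-g(\alpha_n)\ge0$, the remaining part of $P_n$ contributes at most $\epsilon_nC(\Gamma+u_n/\epsilon_n)$ to the sum in (1). Therefore

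$$I(P_n)\le(1-\epsilon_n)I\Big(\frac{\alpha_n}{1-\epsilon_n}\Big)+\epsilon_nC(\Gamma)+C_t(u_n)+h_2(\epsilon_n),$$

where $h_2$ is the binary entropy.

By Lemma 3.1 the first term tends to $(1-\epsilon)I(\alpha/(1-\epsilon))$, which is at most $I(P)$ by (1). Also $\limsup u_n\le\Gamma-g(\alpha)$. As $L\to\infty$ we have $\epsilon\to0$ and $g(\alpha)\to g(P)$. Thus $\lim I(P_n)\le I(P)+C_t(u)$, and we let $t\to\infty$. □

**Theorem 3.2 (Continuity).** *The mutual information is finite and weak\* continuous on $\mathscr P_{g,\Gamma}$ if and only if* (L) *holds and $C(t,\dots,t)=o(t)$ as $t\to\infty$.*

*Proof.* The two conditions give $C(\Gamma)<\infty$ and $C_\infty\equiv0$. Continuity follows from Lemma 3.1 and Theorem 3.1.

Suppose that $I$ is finite and continuous. Then $C(\Gamma)<\infty$ by compactness. Let $Q_n\to\delta_x$ in $\mathscr P(X_L)$. For a small fixed $a>0$, the measures $P_n=(1-a)P_0+aQ_n$ and their limit $P=(1-a)P_0+a\delta_x$ are feasible. By continuity,

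$$I\big(\tfrac12P_n+\tfrac12P\big)-\tfrac12I(P_n)-\tfrac12I(P)\to0,$$

so (2) gives $\|Q_nW-W_x\|\to0$. Now apply (1) to the mixtures defining $P_n$ and $P$. Both $I(P_n)$ and the terms $\Delta$ converge to their values for $P$, so $I(Q_n)\to0$. This proves (L).

Theorem 3.1 at $P_0$ now gives $C_\infty(\Gamma-g(P_0))=0$. All coordinates of $\Gamma-g(P_0)$ are positive, so $C(t,\dots,t)=o(t)$. □

# 4 Capacity analysis

In Sections 4.1 and 4.2 we assume (L) and $C=C(\Gamma)<\infty$, but not continuity. We call $P$ *limit-optimal* if it is the weak\* limit of feasible measures $P_n$ with $I(P_n)\to C$. Such measures exist by compactness.

## 4.1 Existence and uniqueness

Since $\Gamma$ is strictly feasible, $C(\cdot)$ has a supergradient $\gamma\ge0$ at $\Gamma$. Every $Q$ of finite cost then satisfies

$$I(Q)-\gamma\cdot g(Q)\le C-\gamma\cdot\Gamma. \tag{4}$$

**Lemma 4.1.** *A limit-optimal $P$ attains equality in* (4), *and with $u=\Gamma-g(P)$,*

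$$C-I(P)=C_\infty(u)=\gamma\cdot u.$$

*All measures attaining equality in* (4) *have the same output law.*

*Proof.* Theorem 3.1 and (4) give $C\le I(P)+C_\infty(u)\le I(P)+\gamma\cdot u\le C$. If two measures attaining equality had different output laws, their average would violate (4), by (1) and (2). □

**Theorem 4.1 (Existence).** *Let $k=1$. Capacity is attained at $\Gamma$ unless $C(\cdot)$ is affine with positive slope on some half-line $[\Gamma_1,\infty)$ with $\Gamma_1<\Gamma$. If $P\mapsto PW$ is injective, capacity is not attained in this exceptional case.*

*Proof.* Let $P$ be limit-optimal with $I(P)<C$. Then $u>0$ and $\gamma=C_\infty(1)>0$. The supporting line $C+\gamma(\Gamma'-\Gamma)$ is an upper bound for $C(\Gamma')$. It is also a lower bound for $\Gamma'\ge\Gamma$, because $C_t\ge C_\infty$. On $[g(P),\Gamma]$ it is a lower bound by concavity, because $C(g(P))\ge C-\gamma u$. So we are in the exceptional case.

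Conversely, suppose that $P$ attains capacity in the exceptional case. Lemma 4.1 gives $g(P)=\Gamma$. Take a strictly feasible $\Gamma'\in(\Gamma_1,\Gamma)$ and a limit-optimal $P'$ at $\Gamma'$. Both measures attain equality in (4), so $PW=P'W$. But $g(P')<g(P)$, which contradicts injectivity. □

As an example, take the additive Gaussian channel with $g(x)=\log(1+|x|)$, a cost excluded in [2]. Condition (L) holds. For any real random variable $U$ with $\mathbb E\log(1+|U|)=m$, the differential entropy is at most $m+\log(2em)$. Equality holds when $U$ is symmetric and $\log(1+|U|)$ is exponential. Applying the bound to the output and the equality case to the input gives $C(\Gamma)=\Gamma+\log\Gamma+O(1)$ as $\Gamma\to\infty$. Hence $I$ is discontinuous at every $P$ with $g(P)<\Gamma$, and yet capacity is attained for every $\Gamma>0$.

## 4.2 Characterization

Consider the condition

$$D(W_x\|PW)-\gamma\cdot g(x)\le C-\gamma\cdot\Gamma\quad\text{for all }x,\text{ with equality }P\text{-a.e.} \tag{5}$$

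Its left side contains $\int D(W_{Q_v}(\cdot|x)\|PW_{Q_v})\,dR$, so (5) is the condition of [1, Thm. 4.3].

**Theorem 4.2 (Kuhn–Tucker conditions).** *Assume* (L) *and $C<\infty$. Let $P\in\mathscr P_{g,\Gamma}$ and $u=\Gamma-g(P)$.*

a. *$P$ is limit-optimal if and only if* (5) *holds for some $\gamma\ge0$ with $\gamma\cdot u=C_\infty(u)$. Such a $P$ always exists.*

b. *$P$ attains capacity if and only if* (5) *holds for some $\gamma\ge0$ with $\gamma\cdot u=0$.*

*Proof.* Let $P$ be limit-optimal and $\gamma$ a supergradient. We use the standard variation $P_\theta=(1-\theta)P+\theta\delta_x$. By (1),

$$I(P_\theta)\ge(1-\theta)I(P)+\theta D(W_x\|P_\theta W).$$

Since $P$ attains equality in (4), it follows that $D(W_x\|P_\theta W)-\gamma\cdot g(x)\le C-\gamma\cdot\Gamma$. Let $\theta\to0$ and use the lower semicontinuity of divergence. This gives the inequality in (5), and integration against $P$ forces equality almost everywhere. Lemma 4.1 supplies the value of $\gamma\cdot u$ in both parts.

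Conversely, (5) gives $I(P)=C-\gamma\cdot u$. Part b follows at once, and part a follows from Theorem 3.1. □

The condition $\gamma\cdot u=0$, which is absent from the statement of [1, Thm. 4.3], cannot be dropped. Take two noiseless inputs of cost one, and a third input of cost zero whose output is a fair bit. At $\Gamma=1/2$, the point mass on the third input satisfies (5) with $\gamma=\log2$ but carries no information.

## 4.3 The support in the presence of fading

We now apply the theorem to the real channel

$$Y=HX+Z,\qquad |X|\le A,$$

where $Z$ is standard normal, $H$ is known at the receiver, and $X,H,Z$ are independent. Assume that $H$ is not almost surely zero and that $\mathbb E\log(1+H^2)<\infty$.

An interval of radius $r$ has capacity at most $\frac12\mathbb E\log(1+r^2H^2)$, so (L) holds. Take $g=0$. Gaussian convolution is injective, so there is a unique optimal input $P_A$. The function $\rho(x)=D(W_x\|P_AW)-C$ is nonpositive on $[-A,A]$ and vanishes $P_A$-a.e.

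**Theorem 4.3.** *For every $A>0$ the following hold.*

a. *The support of $P_A$ is $[-A,A]$ if and only if $\mathbb EH^2=\infty$. If $\mathbb EH^2<\infty$, then $\pm A$ are isolated points of the support.*

b. *If $\sum_{n\ge1}n^{-1/2}(\mathbb E|H|^n)^{-1/n}=\infty$, the support is finite.*

*Proof.* If $x\in[-A,A]$ is at distance $d>0$ from the support, bounding the output density gives

$$D(W_x\|P_AW)\ge\tfrac12\mathbb E(|H|d-|Z|)_+^2-\tfrac12.$$

This is infinite when $\mathbb EH^2=\infty$, so no such $x$ exists in that case.

Let $\mathbb EH^2<\infty$, and let $\hat X_H(y)$ be the posterior mean of the input. Differentiating under the expectation shows that $\rho$ is $C^1$, with

$$\rho'(x)=\mathbb E\big[H^2\big(x-\hat X_H(Hx+Z)\big)\big].$$

In particular $\rho$ vanishes on the support. Let $x_+$ be the largest support point. Since $C>0$, the input is not a point mass, so $\hat X_H<x_+$ and $\rho'>0$ on $[x_+,\infty)$. Hence $x_+=A$, and $\rho<0$ just to the left of $A$. The point $-A$ is treated in the same way.

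For part b, put $M_n=\sqrt{n!}\,\mathbb E|H|^n$, a log-convex sequence. Moving derivatives onto the Gaussian density and using the $L^2$ norms of Hermite polynomials gives $|\rho^{(n+1)}|\le AM_{n+2}$ for $n\ge2$. The hypothesis implies $\sum M_n^{-1/n}=\infty$. For log-convex sequences this is equivalent to $\sum M_n/M_{n+1}=\infty$, so it survives a shift of index.

By the Denjoy–Carleman theorem [16, Thm. 1.3.8], a function with such derivative bounds is zero if it vanishes to infinite order at one point. By Rolle's theorem, $\rho'$ would vanish to infinite order at an accumulation point of the support. This contradicts $\rho'(A)>0$. □

Part b covers bounded gains, as in [11], and also Rayleigh, Rician, and Nakagami gains. For heavier tails the conclusion changes.

**Theorem 4.4 (A continuous part).** *Suppose that $\mathbb EH^2<\infty$, that $\mathbb E\log|H|>-\infty$, and that for some $\beta\in(0,2/3)$,*

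$$\Pr(|H|\ge z)\ge e^{-z^\beta}\quad\text{for all large }z. \tag{6}$$

*Then there is $A_0$, depending only on the law of $H$, such that for every $A>A_0$ the measure $P_A$ has a positive $C^\infty$ density on $(-A+A_0,A-A_0)$. As $A\to\infty$, the mass outside this interval is $O(1/A)$, and the total variation distance from $P_A$ to the uniform law on $[-A,A]$ tends to zero.*

The hypotheses hold for lognormal gains, for Weibull gains of shape below $2/3$, and for Pareto gains of finite variance. They also hold for Gamma–Gamma gains, which are products of two independent gamma variables and have tails at least $e^{-c\sqrt z}$. Without fading, the total variation distance in the theorem is maximal for every $A$, by Smith's result.

We first rewrite the Kuhn–Tucker conditions. Let $\nu$ be the law of $t=H^{-2}$. The function $\omega(t)=1+t^{-1}+|\log t|$ is $\nu$-integrable. Let $T_t$ denote convolution with the centered Gaussian density $\phi_t$ of variance $t$. For a positive measure $p$, put

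$$q_t=T_tp,\qquad v_t=\log q_t,\qquad s_p=\int T_tv_t\,d\nu(t).$$

Take $p=m_AP_A$, where $\log m_A=C+\frac12\int\log(2\pi et)\,d\nu$. Then $s_p=-\rho$, so

$$s_p\ge0\ \text{ on }[-A,A],\qquad s_p=0\quad p\text{-a.e.} \tag{7}$$

From now on, $K$ denotes constants that depend only on the law of $H$ and on fixed parameters.

**Lemma 4.2.** *There are $K_1$ and $R_0$, independent of $A$, such that $p((x,x+1))\le K_1$ for all $x$, and $p([x-R_0,x+R_0])\ge1/R_0$ for $|x|\le A$.*

*Proof.* Let a unit interval have mass $m>0$, and choose a point $x$ in it with $s_p(x)=0$. Discard the mass outside the interval and apply Jensen's inequality to $\log q_t$. This gives

$$0\ge\log m-\tfrac12\int\big(\log(2\pi et)+t^{-1}\big)\,d\nu,$$

which proves the upper bound. It follows that $q_t\le K(1+t^{-1/2})$.

For $|x|\le A$, Jensen's inequality also gives $0\le s_p(x)\le\int\log T_{2t}p(x)\,d\nu$. If $p([x-R,x+R])<1/R$, the upper bound shows that $T_{2t}p(x)\le\eta_t(R)$, where $\eta_t(R)\to0$ as $R\to\infty$ for each $t$. By Fatou's lemma the integral is then negative once $R$ is large. □

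Let $\mathscr M$ be the set of positive measures with mass at most $K_1$ on every open unit interval and mass at least $1/R_0$ on $[-R_0,R_0]$. It is compact for vague convergence, that is, convergence against compactly supported continuous functions. On $\mathscr M$ we have $|v_t(x)|\le K(\omega(t)+x^2/t)$, and hence

$$q_t\le K(1+t^{-1/2}),\qquad |v_t|(x)+T_t|v_t|(x)\le K\omega(t)(1+x^2). \tag{8}$$

By dominated convergence, $(p,x)\mapsto s_p(x)$ is jointly continuous on $\mathscr M\times\mathbb R$.

The next two propositions hold under the hypotheses of Theorem 4.4. They are proved in Appendix A.

**Proposition 4.1.** *If all translates of $p$ belong to $\mathscr M$, $s_p\ge0$ on $\mathbb R$, and $s_p=0$ $p$-a.e., then $p$ is Lebesgue measure.*

**Proposition 4.2.** *For every $\eta\in(0,1/2]$, Lebesgue measure has a vague neighborhood with the following property. If $p\in\mathscr M$ lies in it, $s_p\ge0$ on $[-2,2]$, and $s_p=0$ $p$-a.e., then on $(-1,1)$ the measure $p$ has a $C^\infty$ density with values in $[1-\eta,1+\eta]$.*

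*Proof of Theorem 4.4.* Suppose that $A_n-|x_n|\to\infty$, and translate $m_{A_n}P_{A_n}$ so that $x_n$ becomes the origin. By Lemma 4.2, (7), and joint continuity, every vague cluster point satisfies the hypotheses of Proposition 4.1. So the translates converge to Lebesgue measure, and Proposition 4.2 applies for large $n$.

Since the sequence was arbitrary, for each $\eta$ there is $A_0(\eta)$ such that $m_AP_A$ has a $C^\infty$ density within $\eta$ of $1$ on $|x|<A-A_0(\eta)$. Its remaining mass is at most $K(1+A_0(\eta))$. Thus $\|m_AP_A-\mathbf 1_{[-A,A]}dx\|=o(A)$ and $m_A\sim2A$. All assertions follow. □

# 5 Conclusion

For the constraint sets of Section 2, continuity of the mutual information is equivalent to two statements about capacities. When only the local one holds and the capacity is finite, the Kuhn–Tucker conditions persist, and the loss is exactly $C_\infty$ of the unused budget. For the real peak-limited fading channel, the tail of the gain can make the optimal input finitely supported, mixed, or supported on the whole interval.

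Theorems 4.3 and 4.4 leave a gap, which includes Weibull gains of shape in $[2/3,2)$. We do not know whether $2/3$ is sharp. The structure of the boundary layers and the extension of Theorem 4.4 to multiple antennas also remain open.

# Appendix

# A Proofs of Propositions 4.1 and 4.2

For $\mu>0$ and real $c$, put

$$\chi(z)=\chi_c(z)=\operatorname{sech}\mu(z-c),\qquad \|h\|_*^2=\int|h|^2\chi^{-1}dx.$$

Then $\int\chi=\pi/\mu$ and $|\chi'|\le\mu\chi$ on $\mathbb R$. Also $|\chi(x+iy)|\le2\chi(x)$ when $\mu|y|\le1$. We write $\hat h(\xi)=\int e^{-i\xi x}h(x)\,dx$.

## A.1 Commutator estimates

**Lemma A.1.** *Let $w$ be a locally finite complex measure whose variation on unit intervals is at most $K$, and let $\mu^2t\le1$. Then*

$$|T_t(\chi w)-\chi T_tw|\le K\mu\sqrt t\,\chi\,T_{2t}|w|. \tag{9}$$

*If also $\mu,N\ge1$ and $0\le\mu y\le1$, then $h=T_t[\chi(\cdot-iy)w]$ satisfies*

$$\|h-\chi T_tw\|_*\le K\mu(y+\sqrt{tN})\|h\|_*+Kt^{-1/4}e^{-2N}. \tag{10}$$

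*Proof.* For (9), use $|\chi(x+z)/\chi(x)-1|\le\mu|z|e^{\mu|z|}$ together with $\mu|z|e^{\mu|z|}\phi_t(z)\le K\mu\sqrt t\,\phi_{2t}(z)$.

For (10), take $c=0$ and write $w=\cosh\mu(x-iy)\cdot\chi(x-iy)w$. Completing the square gives

$$\chi(x)T_tw(x)=\sum_\pm\frac{e^{\pm\mu x}}{2\cosh\mu x}\,e^{\mu^2t/2\mp i\mu y}\,h(x\pm\mu t).$$

The two fractions are positive and sum to one. It therefore suffices to bound $\|e^{\mu^2t/2\mp i\mu y}h(\cdot\pm\mu t)-h\|_*$.

By Plancherel's theorem, $\|h\|_*^2=\frac1{4\pi}\sum_\pm\int|\hat h(\xi\pm i\mu/2)|^2d\xi$. On these two lines, the difference above multiplies $\hat h$ by a function bounded by $K\min\{1,\mu y+\mu^2t+\mu t|\xi|\}$. The range $|\xi|\le\sqrt{8N/t}$ gives the first term of (10). The remaining range gives the second, because $|\hat h(\xi\pm i\mu/2)|\le Ke^{-t\xi^2/2}$. □

## A.2 Proof of Proposition 4.1

Put $w=p-dx$, $f_t=q_t-1$, and $J_t=\int v_tT_t(\chi w)\,dx$. Fubini's theorem, justified by (8), gives

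$$\int J_t\,d\nu=\int s_p\chi\,dw=-\int s_p\chi\,dx\le0.$$

Let $E=\sup_c\int\chi_cf_1^2$, which is finite. Fix $M\ge1$ and let $\mu$ be small in terms of $M$. Only the constants written $K_M$ depend on $M$.

For $t\le M$, (9) gives $|T_t(\chi w)-\chi f_t|\le K_M\mu\chi$. Since $v_tf_t\ge\frac12\min(v_t^2,|v_t|)$, we obtain

$$J_t\ge\tfrac12\int\chi v_tf_t-K_M\mu.$$

Because all translates of $p$ lie in $\mathscr M$, the function $q_1$ is bounded below by a positive constant. For $t>M$ this gives $|v_t|\le K|f_t|\le KT_{t-1}|f_1|$. Using (9) at time $1$, and then the Cauchy–Schwarz and Jensen inequalities,

$$|J_t|\le K\int\chi\,(|f_1|+\mu)\,T_{2t-2}|f_1|\le K(E+\mu).$$

Fix a compact $S\subset(0,1]$ with $\nu(S)>0$. For $t\in S$ we have $f_1^2\le T_{1-t}f_t^2$, $T_{1-t}\chi\le K\chi$, and $f_t^2\le Kv_tf_t$. Hence $\int\chi f_1^2\le K\int\chi v_tf_t$. Combining these estimates and taking the supremum over $c$,

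$$E\le K\nu((M,\infty))(E+\mu)+K_M\mu.$$

Choose $M$ so that $K\nu((M,\infty))\le1/2$, and let $\mu\to0$. Then $T_1w=f_1=0$. Since $w$ is tempered, $w=0$. □

## A.3 Proof of Proposition 4.2

We construct holomorphic approximations to $p$ on shrinking strips.

**Parameters.** Choose $a>1$ with $\beta(1+2a)<2$. Then choose $\lambda>1$ so close to $1$ that

$$\vartheta:=\lambda^{-a}\ge\tfrac34,\qquad 2\varepsilon:=2-\vartheta-\lambda>0.$$

This is possible because $2-\lambda^{-a}-\lambda$ vanishes at $\lambda=1$ and has derivative $a-1>0$ there. Note that $\lambda+\varepsilon<5/4$. Put

$$N_j=N_0\lambda^j,\quad b_j=N_j^{-a},\quad\Lambda_j=\frac{8N_j}{b_j},\quad\mu_j=N_j^{(1+a)/2},\quad r_j=\frac{4N_j}{\mu_j},\quad l_j=2-3\sum_{n<j}r_n.$$

For large $N_0$, all $l_j$ exceed $1$ and $\sum_je^{-\varepsilon N_j/2}\le\eta$.

Below, $o(1)$ refers to $N_0\to\infty$, uniformly in $j,t,c,p$. The symbol $\lesssim$ allows a factor $KN_j^K$.

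**Induction hypothesis.** At stage $j$ there are functions $\bar p_j$ and $\psi_j$ such that:

1. $\bar p_j$ is holomorphic near the strip $|\operatorname{Im}z|\le b_j$ and real on $\mathbb R$, and $|\bar p_j-1|\le\sum_{n<j}e^{-\varepsilon N_n/2}$ on the strip.
2. $0\le\psi_j(x)\le\min(1,e^{3-|x|})$, and $1-\psi_j\le e^{-3N_j}$ on $[-l_j,l_j]$.
3. The finite measure $u_j=\psi_j(p-\bar p_j\,dx)$ satisfies $|\hat u_j(\xi)|\le e^{-N_j}$ for $|\xi|\le\Lambda_j$.

Start with $\bar p_0=1$ and a continuous cutoff $\psi_0$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Once $N_0$ is fixed, item 3 holds for all $p\in\mathscr M$ in a vague neighborhood of Lebesgue measure. Item 2 bounds $\|u_j\|$ uniformly in $j$.

Assume stage $j$, and drop the index from $N,\Lambda,\mu,r,l,u,\psi$. Put

$$b=b_{j+1}=\vartheta b_j,\qquad\kappa=e^{-2(1-\varepsilon)N},\qquad t_0=4b_j^2/N,\qquad\delta=e^{-(\lambda+\varepsilon)N}.$$

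These choices give

$$\kappa e^{-2(1-\vartheta)N}=\delta^2\ge e^{-3N},\qquad\mu\sqrt{t_0N}=2\mu b_j=o(1). \tag{11}$$

**Step 1: the next approximation.** Define $\Phi$ by

$$\hat\Phi(\xi)=\frac{\hat u(\xi)}{1+\kappa\cosh2b\xi}.$$

It is holomorphic for $|\operatorname{Im}z|<2b$ and real on $\mathbb R$. We have $b\Lambda\ge6N$ and

$$\frac{e^{b|\xi|}}{1+\kappa\cosh2b\xi}\le\min\{\kappa^{-1/2},\,2\kappa^{-1}e^{-b|\xi|}\}.$$

Splitting the inverse Fourier integral at $|\xi|=\Lambda$ yields

$$|\Phi|\lesssim e^{-N}\ \text{ on }\mathbb R,\qquad|\Phi|\lesssim e^{-\varepsilon N}\ \text{ on }|\operatorname{Im}z|\le b. \tag{12}$$

Thus $\bar p_{j+1}=\bar p_j+\Phi$ satisfies item 1. Put

$$w=p-\bar p_{j+1}=(u-\Phi)+\zeta,\qquad\zeta=(1-\psi)(p-\bar p_j),$$

where functions are identified with their measures.

The Fourier transform of $u-\Phi$ is $\kappa\cosh(2b\xi)\hat\Phi$. Let $0<y\le2b$, and let $F$ be real on $\mathbb R$, holomorphic near $|\operatorname{Im}z|\le y$, and exponentially decaying in that strip. Parseval's identity gives

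$$\int F\,d(u-\Phi)=\kappa\operatorname{Re}\int F(x-iy)\,\Phi(x+i(2b-y))\,dx. \tag{13}$$

**Step 2: the weighted Kuhn–Tucker inequality.** Fix $|c|\le l-2r$ and put $U=[c-r,c+r]$. Any positive measure $m$ with mass at most $K$ on unit intervals satisfies

$$\int_{U^c}\chi\,(1+x^2)\,dm\le Ke^{-4N}. \tag{14}$$

Together with item 2, this gives

$$\int\chi\,(1+x^2)\,d|\zeta|\le Ke^{-3N}. \tag{15}$$

Let $J_t=\int\chi\,T_tv_t\,dw$. We have $s_p=0$ $p$-a.e., $s_p\ge0$ on $U$, and $\bar p_{j+1}>0$. So (8) and (14) give

$$\int J_t\,d\nu=-\int s_p\,\chi\,\bar p_{j+1}\,dx\le Ke^{-4N}. \tag{16}$$

For $t>t_0$, use (13) with $F=\chi T_tv_t$ and $y=2b$. Here

$$|T_tv_t(x-2ib)|\le e^{2b^2/t}\,T_t|v_t|(x)\le Ke^{N/2}\omega(t)(1+x^2).$$

By (11), (12), (15), and $2(1-\vartheta)\le1/2$,

$$|J_t|\lesssim\omega(t)\big(\kappa e^{-N/2}+e^{-3N}\big)\lesssim\omega(t)\delta^2\qquad(t>t_0). \tag{17}$$

For $t\le t_0$, put $\bar q=T_t\bar p_{j+1}$ and split $v_t=\ell_1+\ell_2+\ell_3$, where

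$$\ell_1=\log\frac{q_t}{\bar q},\qquad\ell_2=\log\frac{\bar q}{T_t\bar p_j},\qquad\ell_3=\log T_t\bar p_j.$$

The functions $\ell_2$ and $\ell_3$ are bounded and holomorphic on the strips of half-width $b$ and $b_j$, respectively.

**Step 3: the holomorphic terms.** For $b\le y\le2b$, let

$$h_y=T_t\big[\chi(\cdot-iy)\,\Phi(\cdot+i(2b-y))\big],\qquad S=\|h_b\|_*.$$

By (13) and (15), the contribution of $\ell_2+\ell_3$ to $J_t$ is

$$\kappa\operatorname{Re}\int\overline{\ell_2(x+ib)}\,h_b(x)\,dx+\kappa\operatorname{Re}\int\ell_3(x-ib_j)\,h_{b_j}(x)\,dx+O(e^{-3N}). \tag{18}$$

By item 1 and (12), $\ell_2(\cdot+ib)=(1+o(1))\,T_t[\Phi(\cdot+ib)]$ pointwise. Apply (10) to the measure $\Phi(x+ib)\,dx$ with $y=b$. By (11),

$$\|\chi\,\ell_2(\cdot+ib)-h_b\|_*\le\tfrac14S+Kt^{-1/4}e^{-2N}.$$

So the real part of the first integral in (18) is at least $\frac12S^2-K\omega(t)e^{-4N}$.

The functions $h_y$ are the restrictions to $\operatorname{Im}z=-y$ of the single holomorphic function $\int\phi_t(x)\chi(z-x)\Phi(z-x+2ib)\,dx$. By the three-lines theorem, $\log\|h_y\|_1$ is convex in $y$. We have $\|h_b\|_1\le S$ by Cauchy–Schwarz, and $\|h_{2b}\|_1\lesssim e^{-N}$ by (12). Also $b_j=(1+\sigma)b$ with $\sigma=1/\vartheta-1\in(0,1/3]$. Hence

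$$\|h_{b_j}\|_1\lesssim S^{1-\sigma}e^{-\sigma N}.$$

Since $\sigma/(1+\sigma)=1-\vartheta$, Young's inequality bounds the second integral in (18) by $\frac12S^2+KN^Ke^{-2(1-\vartheta)N}$. By (11), the expression (18) is therefore at least

$$-KN^K\omega(t)\delta^2. \tag{19}$$

**Step 4: the remaining term.** Still for $t\le t_0$, put

$$f=T_tw=q_t-\bar q,\qquad h=T_t(\chi w),\qquad D_t=\int_U\chi\,\ell_1f\,dx.$$

The integrand of $D_t$ is nonnegative. The contribution of $\ell_1$ to $J_t$ is $\int\ell_1h$.

We first show that $T_{2t_0}p\le K$ on $U$. Write $p=\bar p_j+u+\zeta$. Item 3 and $t_0\Lambda^2=256N$ give $T_{2t_0}u=o(1)$. The set $U$ is at distance at least $r$ from the complement of $[-l,l]$, and $r^2/t_0=4N^{2+a}$. So item 2 gives $T_{2t_0}\zeta=o(1)$ on $U$, and the bound follows.

Since $\sqrt t\,\phi_t$ increases with $t$, we deduce

$$q_t+T_{2t}|w|\le K\sqrt{t_0/t}\quad\text{on }U. \tag{20}$$

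By (9) and (11), this implies

$$|h-\chi f|\le K\mu\sqrt{t_0}\,\chi=o(1)\chi\quad\text{on }U. \tag{21}$$

Next, $f^2\le\max(q_t,\bar q)\,\ell_1f$. Using (20) on $U$, and (8) and (14) outside it,

$$\|\chi f\|_*^2\le K\sqrt{t_0/t}\,D_t+K\omega(t)e^{-4N}.$$

Apply (10) with $y=0$, use $\|h\|_*\le\|\chi f\|_*+\|h-\chi f\|_*$, and absorb the small multiple of $\|h-\chi f\|_*$. Since $\mu^2N\sqrt{tt_0}=o(1)$, we get

$$\|h-\chi f\|_*^2\le o(1)D_t+K\omega(t)e^{-4N},\qquad\|h\|_*^2\le K\omega(t)\big(D_t+e^{-4N}\big). \tag{22}$$

We now estimate $\int\ell_1h-D_t$ on three sets.

- On $U\cap\{q_t<\bar q/2\}$ we have $|f|\ge1/4$. By (21), the integral of $|\ell_1||h-\chi f|$ over this set is $o(1)D_t$.
- On the rest of $U$ we have $\ell_1^2\le4\ell_1f$. The same integral is at most $2D_t^{1/2}\|h-\chi f\|_*$, which (22) controls.
- On $U^c$, (9) gives $|h|\le K\chi T_{2t}|w|$. By (8) and (14), the integral of $|\ell_1h|$ is at most $K\omega(t)e^{-4N}$.

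Therefore

$$\int\ell_1h\ge\tfrac12D_t-K\omega(t)e^{-4N}. \tag{23}$$

**Step 5: closing the induction.** Combining (16), (17), (19), and (23) gives $\int_{t\le t_0}D_t\,d\nu\lesssim\delta^2$. Since $\|h\|_1\le\|h\|_*$, (22) and Cauchy–Schwarz yield

$$\int_{t\le t_0}\|T_t(\chi w)\|_1\,d\nu(t)\lesssim\delta.$$

The integrand is nonincreasing in $t$. Take $\tau=N^{-1-2a}/\log N\le t_0$. The tail hypothesis (6) and the choice of $a$ give

$$\nu((0,\tau])\ge\exp(-\tau^{-\beta/2})=e^{-o(N)}.$$

Also $\tau\Lambda_{j+1}^2=o(N)$. Consequently, for $|\xi|\le\Lambda_{j+1}$ and uniformly in $c$,

$$|\widehat{\chi_cw}(\xi)|\le e^{\tau\xi^2/2}\,\|T_\tau(\chi_cw)\|_1\le e^{-(\lambda+\varepsilon)N+o(N)}. \tag{24}$$

Define

$$\psi_{j+1}=\frac\mu\pi\int_{|c|\le l-2r}\chi_c\,dc.$$

Then $0\le\psi_{j+1}(x)\le\min(1,e^{3-|x|})$. On $[-l_{j+1},l_{j+1}]$ we have $1-\psi_{j+1}\le\frac4\pi e^{-4N}\le e^{-3\lambda N}$. Integrating (24) over $c$ gives item 3 with $N_{j+1}=\lambda N$. No constant depends on $j$, so one sufficiently large $N_0$ works at every stage.

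**Step 6: the limit.** By (12) and Cauchy's estimates, the $n$th derivative of $\bar p_{j+1}-\bar p_j$ is bounded on $\mathbb R$ by $n!\,b_{j+1}^{-n}e^{-\varepsilon N_j/2}$. These bounds are summable in $j$. So $\bar p_j$ converges uniformly to a $C^\infty$ function $\bar p$ with $|\bar p-1|\le\eta$.

The measures $u_j$ are bounded in total variation and their Fourier transforms tend to zero pointwise. Hence $u_j\to0$ as distributions. Finally, $\psi_j\to1$ uniformly on $(-1,1)$. Thus $p=\bar p\,dx$ on that interval. □

# References

[1] M. Fozunbal, S. W. McLaughlin, and R. W. Schafer, "Capacity analysis for continuous alphabet channels with side information, Part I: A general framework," arXiv:cs/0411011, 2004.

[2] J. Fahs and I. Abou-Faycal, "On the finiteness of the capacity of continuous channels," *IEEE Trans. Commun.*, vol. 64, no. 1, 2016.

[3] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

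[4] B. Nakiboğlu, "The Augustin capacity and center," arXiv:1803.07937.

[5] M. E. Shirokov, "On discontinuity of information characteristics of quantum systems and channels," arXiv:1602.05930.

[6] P. Harremoës and F. Topsøe, "Maximum entropy fundamentals," *Entropy*, vol. 3, 2001.

[7] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inform. Control*, vol. 18, 1971.

[8] A. Tchamkerten, "On the discreteness of capacity-achieving distributions," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[9] T. H. Chan, S. Hranilovic, and F. R. Kschischang, "Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[10] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," arXiv:1602.00878.

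[11] A. ElMoslimany and T. M. Duman, "On the discreteness of capacity-achieving distributions for fading and signal-dependent noise channels with amplitude-limited inputs," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1163–1177, 2018.

[12] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[13] S. N. Antontsev, J. I. Díaz, and S. Shmarev, *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.

[14] J. Moser, "A rapidly convergent iteration method and non-linear partial differential equations," Parts I and II, *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1966.

[15] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
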